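# The Value of a Point Capture Game with Double Integrators Can Be Nondifferentiable, or Uncomputable, Throughout an Open Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how irregular the optimal time to point capture can be in a linear pursuit game. Point capture is understood as the limit of capture with a vanishing tolerance. The plant consists of single and double integrators, there are no state constraints, and the controls range over convex polytopes with rational vertices. For every lower semicomputable function $h:[0,1]^d\to[0,1]\cup\{\infty\}$ we construct such a game, of large dimension, with the following property. On a full-dimensional box of initial states, its Value Function equals $h$, evaluated at $d$ of the state variables, plus a fixed linear function. No other $h$ can occur in this way. Thus the Value Function can be continuous and nowhere differentiable on an open set, which rules out a solution there by Isaacs' method. It can also be uncomputable at every rational point of an open set. Capture within a given time, and evasion from all initial states, are undecidable in this class of games. By contrast, the Value Function is semialgebraic when the evader has no choice of control, and at a rational initial state a finite capture time is computable for all but countably many positive tolerances.

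## 1 Introduction

In this paper, capture with a tolerance is compared with point capture in linear differential games. Pachter and Weintraub [1] apply Isaacs' method [2] to the time-optimal control of a double integrator. They replace the point target by a small terminal manifold, identify its Usable Part, and fill the state space with retrograde characteristics. They argue that the tolerance makes the problem easier, and that point capture in a pursuit game should mean the limit as the capture radius tends to zero. We ask whether that limit can still be found, by Isaacs' method or by any algorithm, once an evader is present.

In general it cannot. Our main result, Theorem 4.2, concerns finitely many single and double integrators whose inputs are coupled through rational polytopes. It says that any function from a cube to $[0,1]\cup\{\infty\}$ which a computer can approximate from below is the capture time of such a game on a box of initial states, up to a linear term and additional state variables. A solution assembled from families of characteristics is smooth between its singular surfaces. Our Value Functions need not have a derivative at any point of an open set. The games have large dimension and specially designed control polytopes, and the pursuer has both velocity and acceleration inputs.

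For linear games, Pontryagin [3] gave sufficient conditions for capture, and Pontryagin and Mishchenko [4] gave sufficient conditions for evasion from every initial state. Krasovskii and Subbotin [5] characterized the capturable states through stable bridges. Our results show that neither problem has a necessary and sufficient condition that an algorithm can check. Averboukh [6] studied which functions are values of terminal-payoff games when the dynamics may be chosen freely. Here the dynamics are linear and the data are finitely many rational numbers.

Ibragimov, Khoussainov and Pauly [7] obtained undecidability results for differential games in which real functions are part of the input. For a single controller in discrete time, with an unbounded horizon, Fijalkow et al. [8] proved that reachability is undecidable with nonconvex control sets, and is as hard as the Positivity Problem with polytopes. Dantam and Pouly [9] gave decidability results for a single controller in continuous time. In our capture problem the horizon is bounded, the control sets are convex, and the one-player version is decidable.

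Several tools are borrowed. Lemma 4.3 combines Matiyasevich's theorem [10] with Richardson's passage from integer to real variables [11]. It avoids the constant $\pi$, as Laczkovich did [12]. A related use of matrix exponentials appears in [13]. Compressing an unbounded computation into bounded time is familiar from hybrid systems [14]. The new part is the mechanism by which an evader forces a linear plant to carry out the computation, and to multiply state variables, from an open set of initial states.

Section 2 poses the game. Section 3 treats a positive capture radius, Section 4 treats the point target, and Section 5 contains closing remarks.

## 2 Pursuit Problem

The state $x=(x_1,x_2)$ consists of a vector of positions and a vector of velocities, possibly of different lengths. The dynamics are

$$
\dot x_1=Cx_2+u_1-v,\qquad \dot x_2=u_2,\qquad u=(u_1,u_2)\in U,\quad v\in Q. \tag{1}
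$$

The pursuer P selects the measurable control $u$, and the evader E selects $v$. Throughout, a *game* means (1) with a rational matrix $C$ and nonempty compact convex polytopes $U,Q$ with rational vertices.

A strategy $\alpha$ of P is a nonanticipative map from controls $v$ to controls $u$. For a capture radius $l>0$, and for point capture, the Value Functions are

$$
V_l(x)=\inf_\alpha\sup_v\ \inf\{t\ge0:|x_1(t)|\le l\},\qquad V(x)=\lim_{l\downarrow0}V_l(x)\in[0,\infty].
$$

We also use the guaranteed miss distance

$$
M(x,T)=\inf_\alpha\sup_v\ \min_{0\le t\le T}|x_1(t)|.
$$

It is nonincreasing in $T$. It is Lipschitz on bounded sets, with constants that can be read off from (1). Hence

$$
V(x)\le T\iff M(x,T)=0. \tag{2}
$$

The following is a form of the stability property in [5].

**Lemma 2.1.** *Let $V(x)\le T<\infty$. For every control $v$ there is a control $u$ whose trajectory first reaches $x_1=0$ at a time $t_f\le T$, with $V(x(t))<\infty$ for $0\le t<t_f$.*

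*Proof.* By (2), there are strategies $\alpha_n$ that guarantee a miss distance of at most $1/n$. A subsequence of $\alpha_n[v]$ converges weakly to a control $u$ with values in $U$, and the trajectories $x^n$ converge uniformly. The limit first reaches $x_1=0$ at some $t_f\le T$.

Fix $t<t_f$. For large $n$ we have $|x_1^n|>1/n$ on $[0,t]$. Continuing $\alpha_n$ from time $t$ therefore gives $M(x^n(t),T-t)\le1/n$. By continuity, $M(x(t),T-t)=0$. ∎

We call such a control, with its trajectory, a *response* to $v$.

A function is *lower semicomputable* if a program can list open rational boxes whose union is the complement of its epigraph. Every computable continuous function on a rational box has this property. Two classical theorems will be used.

- **Tarski [15].** Quantifiers can be eliminated algorithmically from formulas over the reals built from polynomial inequalities with rational coefficients. In particular, sentences of this kind are decidable.
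- **Davis–Putnam–Robinson–Matiyasevich [10].** Every set of tuples of natural numbers that a program can list is a coordinate projection of the set of zeros, in natural numbers, of an integer polynomial.

## 3 Spherical Target Set

We first record what a positive tolerance provides. The argument is a standard time discretization.

**Proposition 3.1.** *For every game the following hold.*

1. *For rational $x$ and $T\ge0$, an algorithm computes $M(x,T)$ to any prescribed accuracy.*
2. *$V$ is lower semicomputable.*
3. *Let $x$ be rational, and let the monotone function $l\mapsto V_l(x)$ be finite and continuous at some $l>0$. Then $V_l(x)$ can be computed to any accuracy from rational approximations of $l$.*

*Proof.* Divide $[0,T]$ into equal steps of length $\delta$. Consider the finite game in which, at each step, first E and then P selects a constant control. The payoff is the least value of $|x_1|$ at the grid times. Its value $M_\delta$ is computable by Tarski's theorem.

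Averaging a control over each step, or delaying it by one step, changes its primitive by $O(\delta)$. It therefore changes the trajectory by $O(\delta)$, with a computable constant. In the continuous game, P can feed the averages of $v$ to an optimal discrete strategy and apply the answers one step late. Thus $M\le M_\delta+O(\delta)$. In the finite game, P can play the averages of the output of any nonanticipative strategy. Thus $M_\delta\le M+O(\delta)$. This proves part 1. Part 2 follows from part 1, (2) and the Lipschitz bounds.

For part 3, note that $M(x,T)<l$ certifies $V_l(x)\le T$, and $M(x,T)>l$ certifies $V_l(x)\ge T$. If $T>V_l(x)$, continuity gives $l'<l$ with $T>V_{l'}(x)$, so $M(x,T)\le l'<l$. Similarly, $0\le T<V_l(x)$ gives $M(x,T)>l$. A search over rational $T$ therefore produces arbitrarily close upper and lower bounds. ∎

## 4 Point Target

Without an opponent, zero tolerance causes no difficulty in principle.

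**Proposition 4.1.** *If $Q$ is a single point, the epigraph of $V$ is semialgebraic, and $V(x)\le T$ is decidable for rational $x,T$.*

*Proof.* The positions attainable at time $t$ form a compact convex set with support function

$$
\psi\mapsto \psi\cdot(x_1+tCx_2-tv)+\int_0^t\max_{u\in U}\psi\cdot(u_1+\tau Cu_2)\,d\tau .
$$

The integrand is the maximum of finitely many affine functions of $\tau$, so the integral is semialgebraic in $(\psi,t)$, by an explicit formula. We have $V(x)\le T$ exactly when this support function is nonnegative for some $t\in[0,T]$. Tarski's theorem completes the proof. ∎

With an opponent, the restriction in part 2 of Proposition 3.1 is the only one, in the following sense.

**Theorem 4.2.** *For a function $h:[0,1]^d\to[0,1]\cup\{\infty\}$, the following are equivalent.*

1. *$h$ is lower semicomputable.*
2. *There is a game (1), in some finite dimension, whose state variables include $\theta$, $s$ and $\xi=(\xi_1,\dots,\xi_d)$, such that*

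$$
V(x)=2\theta-s+h(\xi) \tag{3}
$$

*throughout the box*

$$
\mathcal B=\{401\le\theta\le402,\ \ 1\le s\le2,\ \ \xi\in[0,1]^d,\ \ \text{all other variables in }[-\tfrac1{10},\tfrac1{10}]\}.
$$

*The game can be chosen so that, whenever $x\in\mathcal B$ and $V(x)<\infty$, P has a strategy that achieves $x_1=0$ exactly by time $V(x)$.*

That 2 implies 1 follows by restricting $V$ to a rational slice of $\mathcal B$ and using Proposition 3.1. Sections 4.1–4.4 prove the converse and the last assertion.

### 4.1 Encoding the Function

Let $h$ be lower semicomputable. Write $z=(\xi,\zeta,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, and put

$$
\Sigma=\{z:\ \xi\in[0,1]^d,\ \ \zeta_k=\xi_k^2\ \text{for all }k,\ \ h(\xi)\le s\le2\},\qquad S=\operatorname{conv}\Sigma .
$$

Both sets are compact, and may be empty. By strict convexity of the square,

$$
z\in S\ \text{ and }\ \zeta_k=\xi_k^2\ \text{ for all }k\quad\Longrightarrow\quad z\in\Sigma. \tag{4}
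$$

**Lemma 4.3.** *There are commuting rational $N\times N$ matrices $G_1,\dots,G_m$, all of whose eigenvalues have real part $-1$, a rational affine map $Y:\mathbb R^{2d+1}\to\mathbb R^N$, and a rational linear functional $\ell$, such that*

$$
z\in S\iff \ell\big(e^{\tau_1G_1+\dots+\tau_mG_m}\,Y(z)\big)\ge0\quad\text{for all }\tau\in[0,\infty)^m. \tag{5}
$$

*Proof.* Let $\mathcal A$ be the set of affine functions $\varphi(z)$ with integer coefficients that are positive on $\Sigma$. A function $\varphi$ belongs to $\mathcal A$ exactly when the compact set

$$
\{(\xi,s)\in[0,1]^d\times[0,2]:\ \varphi(\xi,\xi_1^2,\dots,\xi_d^2,s)\le0\}
$$

is covered by finitely many of the boxes listed for $h$. Each proposed cover can be checked by Tarski's theorem, so $\mathcal A$ can be listed. If $z\notin S$, then separation, rational approximation and scaling give $\varphi\in\mathcal A$ with $\varphi(z)<-1$.

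Write each coefficient of $\varphi$ as a difference of natural numbers and apply Matiyasevich's theorem. We obtain an integer polynomial $D$ such that

$$
\mathcal A=\{\varphi_n:\ n\in\mathbb N^{m-3},\ D(n)=0\},
$$

where the coefficients of $\varphi_n$ are integer linear forms in $n$. Thus $\varphi_n$ also makes sense for real $n$.

For $\tau\in[0,\infty)^m$, let $\tau'=(\tau_4,\dots,\tau_m)$ and

$$
\Delta(\tau)=D(\tau_2\tau')^2+\sum_{k\ge4}\sin^2\tau_k+\sin^2\tau_1+(\tau_1\tau_2-1)^2+\big((\tau_1-3)^2+\tau_3^2-1\big)^2 .
$$

Every zero $n\in\mathbb N^{m-3}$ of $D$ gives a zero of $\Delta$, with $\tau_1=\pi$, $\tau_2=1/\pi$ and $\tau'=\pi n$.

Conversely, suppose that $\Delta\le1/100$. Then $1.95\le\tau_1\le4.05$. It follows that $|\tau_1-\pi|\le\frac\pi2\sqrt\Delta$ and $|\tau_2-1/\pi|\le\sqrt\Delta$. If $n\in\mathbb N^{m-3}$ is nearest to $\tau'/\pi$, then

$$
|\tau_2\tau'-n|_\infty\le(1+|\tau|)\sqrt\Delta .
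$$

The gradient of $D$ grows polynomially and $S$ is bounded. Hence, for a sufficiently large integer $K$, the polynomial $\Gamma=K(1+|\tau|^2)^K$ has the following two properties.

- $|\varphi_{\tau_2\tau'}|\le\Gamma$ on $S$.
- If $\Gamma\Delta<1$, then $|D(n)|<1$ and $|\varphi_{\tau_2\tau'}-\varphi_n|\le1$ on $S$. In particular $D(n)=0$, so $\varphi_n\in\mathcal A$.

Define

$$
\Phi(\tau,z)=\varphi_{\tau_2\tau'}(z)+1+\Gamma^2\Delta .
$$

Let $z\in S$. The first property gives $\Phi\ge0$ when $\Gamma\Delta\ge1$, and the second gives $\Phi\ge\varphi_n(z)>0$ otherwise. If $z\notin S$, then $\Phi<0$ at a suitable zero of $\Delta$.

As $z$ varies, the functions $\tau\mapsto e^{-\sum\tau_k}\Phi(\tau,z)$ lie in one finite-dimensional space that is closed under differentiation. We may take a basis whose elements are products of $e^{-\sum\tau_k}$, a monomial, and the sine or cosine of an integer linear form. In this basis, let $G_k$ represent $\partial/\partial\tau_k$, let $Y(z)$ represent $e^{-\sum\tau_k}\Phi(\cdot,z)$, and let $\ell$ be evaluation at the origin. These objects are rational, and the $G_k$ commute and have the stated eigenvalues. Since $e^{\sum\tau_kG_k}$ is translation by $\tau$, we obtain (5). ∎

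### 4.2 Dynamics and Control Sets

The vertices of $Q$ will be indexed by the finite set $J$ of *modes* in Table 1. E can always threaten to hold one mode until a clock $\theta$ runs out. Each such threat will restrict the states from which capture is possible.

Let $i,\kappa\in\{1,2\}$. The positions are $\theta,e,q_\kappa,p_{i\kappa}$ and the velocities are $f,r_\kappa,w_i$. The dynamics are

$$
\begin{aligned}
\dot\theta&=-\nu-v^\theta,\\
\dot e&=f+\lambda-v^e, & \dot f&=g,\\
\dot q_\kappa&=\kappa r_\kappa+c_\kappa-v^q_\kappa, & \dot r_\kappa&=\gamma_\kappa,\\
\dot p_{i\kappa}&=\kappa w_i+b_{i\kappa}, & \dot w_i&=a_i .
\end{aligned} \tag{6}
$$

Here $\theta,q_\kappa,r_\kappa$ are scalars. The vectors $e,f$ are indexed by $J\cup\{*\}$, with basis vectors $\mathbf 1_j$ and $\mathbf 1_*$. The vectors $p_{i\kappa},w_i$ belong to $\mathbb R^{2d+1}\times\mathbb R^N\times\mathbb R^N$. P controls $\nu,\lambda,g,c_\kappa,\gamma_\kappa,a_i,b_{i\kappa}$. Put

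$$
w=w_1-w_2=(z,\eta,y),\qquad a=a_1-a_2,\qquad \beta_\kappa=b_{1\kappa}-b_{2\kappa},\qquad \omega=\beta_1-\beta_2 .
$$

We use $(w,w_2)$ as state coordinates, so that $z=(\xi,\zeta,s)$ is part of the state. Superscripts on $a,\beta_\kappa,\omega$ select components; for instance, $\dot s=a^s$.

The vertex of $Q$ for mode $j$ has $v^e=\mathbf 1_j$, and has $v^\theta$ as in Table 1. It has $v^q_\kappa=100\sigma$ if $j$ is the audit $(\kappa,\sigma)$, and $v^q_\kappa=0$ otherwise.

**Table 1.** The modes.

| Mode | $v^\theta$ | Additional constraints in $U_j$ |
|---|---|---|
| audit $(\kappa,\sigma)$, $\sigma=\pm1$ | $\kappa$ | none |
| lock $(i,\kappa)$ | $\kappa$ | $a_i=0$, $\ b_{i\kappa}=0$ |
| test $k$, $1\le k\le d$ | $1$ | $4\nu=-\omega^{\xi_k}$, $\ 4\beta_1^{\xi_k}=-\omega^{\zeta_k}$ |
| search $0$ | $1/2$ | (7) and $-\beta_1^y=\omega^\eta-\omega^y$ |
| search $k$, $1\le k\le m$ | $1/2$ | (7) and $-\beta_1^y=G_k\omega^y$ |

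The constraints shared by the search modes are

$$
\beta_1^\eta=0,\qquad 2a^\eta=-Y(\omega^z),\qquad \ell(\omega^y)\ge0. \tag{7}
$$

For each mode $j$, P has a *strict* polytope $U_j$ and a *free* polytope $\tilde U_j$. In both, $a^\xi=0$, and all components of $g,a_i,b_{i\kappa}$ lie in $[-\Lambda,\Lambda]$. The integer $\Lambda$ is fixed in Section 4.4. In both, $|c_\kappa|\le50$, with one exception: if $j$ is the audit $(\kappa,\sigma)$, then $c_\kappa=100\sigma$ in $U_j$ and $c_\kappa=99\sigma$ in $\tilde U_j$. The remaining constraints are as follows.

- In $U_j$: $\lambda=\mathbf 1_j$, $g=0$, $\gamma_1=\gamma_2=0$, $a^z=0$, and the constraints of Table 1 hold. Also, $-\frac14\le\nu\le0$ in the test modes, and $\nu=0$ in the others.
- In $\tilde U_j$: $\lambda=\mathbf 1_j+\mathbf 1_*$, $|\gamma_\kappa|\le\frac1{100}$, $0\le\nu\le\frac1{100}$, and $a^s=-2\nu$.

Let $U$ be the convex hull of all these polytopes. Every constraint is affine, is rational, and involves only controls. We have therefore defined a game of the form (1).

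In every play $\dot\theta\le-1/4$, so capture can occur only at the single instant when $\theta=0$. Since $|\dot r_\kappa|\le1/100\le-\dot\theta/25$, the inequalities

$$
|r_\kappa|\le20-\theta/25,\qquad \kappa=1,2, \tag{8}
$$

persist once they hold. They hold on $\mathcal B$.

### 4.3 Capturable States

We work from the end of the game. Let $\mathcal W$ be the set of states that satisfy (8), $0<\theta\le50$ and $V<\infty$. A response that starts in $\mathcal W$ stays there until capture.

**Lemma 4.4.** *Every state in $\mathcal W$ has $z\in\Sigma$.*

*Proof.* The modes are examined in turn. Identities involving controls hold almost everywhere.

**1. In an audit, P must use the strict polytope.** Put $\mu_\kappa=q_\kappa+\theta r_\kappa$. Then

$$
\dot\mu_\kappa=(\kappa+\dot\theta)r_\kappa+c_\kappa-v^q_\kappa+\theta\gamma_\kappa . \tag{9}
$$

If E holds the audit $j=(\kappa,\sigma)$, this becomes

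$$
\sigma\dot\mu_\kappa=-\sigma\nu r_\kappa+\sigma c_\kappa-100+\sigma\theta\gamma_\kappa .
$$

At a fixed state of $\mathcal W$, the right side is affine in $u$. It vanishes on $U_j$. On $\tilde U_j$ it is at most $0.2-1+0.5<0$. On every other strict or free polytope it is at most $5+50-100+0.5<0$. Hence $\sigma\dot\mu_\kappa\le0$ on $U$, with equality only on $U_j$.

At capture $\mu_\kappa=0$, so initially $\sigma\mu_\kappa\ge0$. Both signs are available to E, and therefore $\mu_\kappa=0$ on $\mathcal W$. Along a response to the audit, $\mu_\kappa$ thus remains zero, which forces $u\in U_j$.

**2. The same holds in every mode.** By Step 1, a response to an audit with index $\kappa$ has $\dot e=f$, $\dot f=0$ and $\dot\theta=-\kappa$. Capture requires $e+\theta f/\kappa=0$ initially. This holds for both values of $\kappa$, so $e=f=0$ on $\mathcal W$.

Along any response in $\mathcal W$ we then have $\lambda=v^e$. While E plays mode $j$, this says $\lambda=\mathbf 1_j$, which is possible only for $u\in U_j$.

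**3. The controls reveal the velocity $w$.** In the lock $(i,\kappa)$, the quantity $p_{i\kappa}+\theta w_i$ is constant. It vanishes at capture. Hence $p_{i\kappa}=-\theta w_i$ on $\mathcal W$. Differentiating along any response in $\mathcal W$, and subtracting the equations for $i=1,2$, gives

$$
\beta_\kappa=-\theta a-(\kappa+\dot\theta)w,\qquad\text{and hence}\qquad \omega=w. \tag{10}
$$

**4. The tests enforce $\zeta_k=\xi_k^2$.** In test $k$, we have $a^z=0$ and $\dot\theta=-1-\nu$. By (10), $\beta_1^z=\nu z$. The two constraints in Table 1 become $4\nu=-\xi_k$ and $4\nu\xi_k=-\zeta_k$. Since $z$ is constant during the response, $\zeta_k=\xi_k^2$ on $\mathcal W$.

**5. The searches enforce $z\in S$.** In all search modes $z$ is constant and $\dot\theta=-1/2$. Equation (10) gives

$$
-\beta_1=\theta a+\tfrac12w=\theta^2\frac{d}{dt}\Big(\frac w\theta\Big).
$$

The two equalities in (7) now yield $\eta=\theta Y(z)$. With $\hat y=y/\theta$, the other constraints become

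$$
\ell(\hat y)\ge0,\qquad \theta\,\frac{d\hat y}{dt}=F_k(\hat y),\qquad
F_k(\hat y)=\begin{cases}Y(z)-\hat y,&k=0,\\ G_k\hat y,&k\ge1.\end{cases} \tag{11}
$$

Choose any $\tau_0,\dots,\tau_m\ge0$. Let E play the searches $0,\dots,m$ in order, holding search $k$ while $\int dt/\theta$ increases by $\tau_k$, and then remain in search $m$. Since $\theta=\theta(0)-t/2$, this is an open-loop control. The integral diverges as $\theta\to0$, so the sequence is completed before capture. At its end, (11) and the continuity of $\hat y$ give

$$
\ell\Big(e^{\tau_1G_1+\dots+\tau_mG_m}\big[Y(z)+e^{-\tau_0}(\hat y(0)-Y(z))\big]\Big)\ge0 .
$$

Letting $\tau_0\to\infty$ and using (5), we get $z\in S$. Step 4 and (4) give $z\in\Sigma$. ∎

The lower bound in (3) follows. Let $x\in\mathcal B$ and $V(x)\le T<\infty$. Let E play search $0$ throughout, and take a response. On all of $U$ we have $a^\xi=0$ and $a^s+2\nu\le0$. Hence $\xi$ is constant, and

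$$
\frac d{dt}(s-2\theta-t)=a^s+2\nu\le0 .
$$

Shortly before capture the state lies in $\mathcal W$, so Lemma 4.4 gives $s(t_f)\ge h(\xi)$. Therefore

$$
T\ge t_f\ge2\theta(0)-s(0)+h(\xi).
$$

In particular, $V(x)=\infty$ when $h(\xi)=\infty$.

### 4.4 Synthesis of the Pursuit Strategy

Let $x\in\mathcal B$ and $h(\xi)<\infty$. The control $v(t)$ is the convex combination of the vertices of $Q$ with weights $v^e_j(t)$. For each mode $j$ we prescribe a control $u^j$, and P plays

$$
u=\sum_{j\in J}v^e_j\,u^j .
$$

This rule is nonanticipative. The derivative of any smooth function of the state is the same weighted average of its derivatives in the separate modes. In the formulas for $u^j$, the symbol $\dot\theta$ denotes the clock rate in mode $j$.

**First stage: $0\le t\le100$.** P uses the free polytopes, with

$$
\nu=\frac{s(0)-h(\xi)}{200}\in\Big[0,\frac1{100}\Big].
$$

Then $s(100)=h(\xi)$, and $\theta\ge200$ throughout the stage. Whatever E does, $\dot e=f+\mathbf 1_*$. An acceleration $g$ that is affine in $t$ brings $(e,f)$ to zero at $t=100$.

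P also drives each of the quantities

$$
\mu_\kappa,\qquad \zeta_k-\xi_k^2,\qquad \eta-\theta Y(z),\qquad y,\qquad p_{i\kappa}+\theta w_i
$$

to zero at $t=100$, at a constant rate that is the same in all modes. For the last four, P sets $a_2=0$ and solves successively for $a^\zeta,a^\eta,a^y,b_{i\kappa}$.

For $\mu_\kappa$, the required rate has magnitude below $1/2$, because $|\mu_\kappa(0)|\le40.3$. In an audit with index $\kappa$, P solves (9) for $\gamma_\kappa$. This gives $|\theta\gamma_\kappa|\le0.5+0.2+1$, so $|\gamma_\kappa|<1/100$. In the other modes P sets $\gamma_\kappa=0$ and solves for $c_\kappa$, obtaining $|c_\kappa|\le0.5+2\cdot20<50$. These estimates need only $|r_\kappa|\le20$, and the resulting controls preserve (8). They are therefore valid throughout the stage.

At $t=100$ we have $y=0$ and

$$
e=f=0,\qquad \mu_\kappa=0,\qquad z\in\Sigma,\qquad \eta=\theta Y(z),\qquad p_{i\kappa}=-\theta w_i . \tag{12}
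$$

**Second stage: until $\theta=0$.** P uses the strict polytopes. Take $\nu=-\xi_k/4$ in test $k$, and $\nu=0$ otherwise. Let $F=F_k$ in search $k$, and $F=0$ otherwise. Set

$$
a^z=0,\qquad a^\eta=\dot\theta\,Y(z),\qquad a^y=\dot\theta\,\hat y+F(\hat y).
$$

In the locks $(1,\kappa)$, take $a_1=0$ and $a_2=-a$. In all other modes, take $a_1=a$ and $a_2=0$. Finally, set

$$
b_{i\kappa}=-\theta a_i-(\kappa+\dot\theta)w_i,\qquad c_\kappa=v^q_\kappa-(\kappa+\dot\theta)r_\kappa .
$$

These controls preserve (12) and satisfy (10). In an audit or lock with index $\kappa$, we have $\kappa+\dot\theta=0$. This gives $c_\kappa=100\sigma$ in the audit $(\kappa,\sigma)$, and $b_{i\kappa}=0$ in the lock $(i,\kappa)$. The other values of $c_\kappa$ have magnitude at most $40$. The test constraints hold because $\zeta_k=\xi_k^2$. In the searches, $\beta_1^\eta=0$, $2a^\eta=-Y(z)$ and $-\beta_1^y=\theta F_k(\hat y)$, which are the required equalities.

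It remains to check that $\ell(y)\ge0$ and that the controls are bounded. Let $\mathcal K$ be the closed convex hull of the origin and all the points $e^{\sum\tau_kG_k}Y(z')$ with $\tau\in[0,\infty)^m$ and $z'\in S$. By Lemma 4.3, $\mathcal K$ is compact and $\ell\ge0$ on it. It is forward invariant under the flow of each $F_k$. For $k\ge1$ this follows from commutativity, and for $k=0$ from $Y(z)\in\mathcal K$.

Now $\theta\,d\hat y/dt$ is a convex combination of $0$ and the vectors $F_k(\hat y)$. If $\bar y$ is the point of $\mathcal K$ nearest to $\hat y$, invariance gives $(\hat y-\bar y)\cdot F_k(\bar y)\le0$. The $F_k$ are Lipschitz, so

$$
\frac d{dt}\operatorname{dist}(\hat y,\mathcal K)^2\le\frac{\text{const}}{\theta}\operatorname{dist}(\hat y,\mathcal K)^2 .
$$

Since $\hat y(100)=0$, Gronwall's inequality keeps $\hat y$ in $\mathcal K$ while $\theta>0$. Thus $\ell(y)\ge0$ and $\hat y$ is bounded.

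The play lasts at most $804$ time units. In both stages, $g$ and $a_i$, hence $w_i$, and hence $b_{i\kappa}$, are bounded uniformly in $x\in\mathcal B$ and $v$. None of their formulas involves $\Lambda$. We fix $\Lambda$ above these bounds, and the strategy is then admissible.

By (12), all positions vanish when $\theta=0$. Moreover, $\dot\theta\le-\frac12-\nu$ in the first stage and $\dot\theta\le-\frac12$ in the second. Therefore

$$
t_f\le2\theta(0)-s(0)+h(\xi).
$$

This matches the lower bound and proves Theorem 4.2. ∎

### 4.5 Consequences

**Corollary 4.5.** *Each of the following holds for some game (1), on a rational box $\mathcal B$ with nonempty interior.*

1. *In the interior of $\mathcal B$, the Value Function is finite and continuous, and is differentiable at no point.*
2. *At every rational $x\in\mathcal B$, the number $V(x)$ is finite and uncomputable. Moreover, no algorithm produces from $n$ a rational radius $l>0$ with $V(x)-V_l(x)\le2^{-n}$.*
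3. *No algorithm decides, given a full-dimensional rational box in $\mathcal B$, whether $V\le804$ throughout it or $V=\infty$ throughout it. This remains so when one of the two alternatives is promised.*

*Proof.* For part 1, take Takagi's function $h(\xi)=\sum_{n\ge0}2^{-n}\operatorname{dist}(2^n\xi,\mathbb Z)$. It is computable and nowhere differentiable, and has values in $[0,1]$.

For part 2, let $H\subset\{1,2,\dots\}$ be the halting set. Take the constant $h=\sum_{n\in H}4^{-n}$, which is lower semicomputable and not computable. By (3), $V(x)$ is uncomputable. Suppose that the radii $l$ could be produced. Using Proposition 3.1, search for a rational $T$ with $M(x,T)<l$ and $M(x,T-2^{-n})>0$. Any $T$ slightly above $V(x)$ qualifies, so the search ends. Its result satisfies

$$
V(x)-2^{-n}\le V_l(x)\le T<V(x)+2^{-n}.
$$

This would compute $V(x)$.

For part 3, let $I_n=(2^{-n},2^{1-n})$. Take $h=\infty$ on $\bigcup_{n\in H}I_n$ and $h=0$ elsewhere. This function is lower semicomputable. Restrict $\xi$ to the closed middle third of $I_n$. The resulting box satisfies the second alternative if $n\in H$, and the first otherwise. ∎

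In part 1 the gradient of $V$, which is Isaacs' costate, exists nowhere in an open region. No family of regular characteristics can furnish the Value Function on any open part of that region.

Finally, we turn to the evasion problem of [4], with capture understood as the limit $l\to0$. Say that a game is *globally evadable* if $V(x)=\infty$ whenever $x_1\ne0$. By (2), this means that from every such state the guaranteed miss distance is positive on every bounded time interval.

**Corollary 4.6.** *Global evadability is undecidable. This holds already for one fixed dimension, matrix $C$ and polytope $Q$, with only $U$ given as input.*

*Proof.* Start from the game of Corollary 4.5, part 3. Delete the free polytopes, the audit modes, and the variables $f,q_\kappa,r_\kappa,e_*$. Given $n$, add to the search polytopes the constraint that $\omega^\xi$ be the midpoint of $I_n$.

Now $\dot e=\lambda-v^e$. In mode $j$, the component $e_j$ cannot increase and the other components cannot decrease. Hence $V<\infty$ implies $e=0$. This replaces Steps 1 and 2 of Lemma 4.4, and Steps 3–5 apply to every state with $\theta>0$ and $V<\infty$. At such a state $z\in\Sigma$, and $\xi$ is the midpoint of $I_n$, so $n\notin H$. States with $\theta\le0$ and $x_1\ne0$ have $V=\infty$ by Lemma 2.1.

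Conversely, suppose that $n\notin H$. Choose $z\in\Sigma$ with $\xi$ the midpoint of $I_n$. Take $\theta=1$, $y=0$ and $w_2=0$, and choose the other variables as in (12). The second stage of Section 4.4 achieves capture from this state, after enlarging $\Lambda$ if necessary by an amount independent of $n$. The game is therefore globally evadable exactly when $n\in H$. ∎

## 5 Conclusion

Capture with a tolerance and point capture have been compared for integrator dynamics with rational polytopic control sets. The view of [1] that a tolerance makes the problem easier holds in a strong sense. At a rational initial state, a finite capture time is computable for all but countably many radii, while its limit at radius zero may be uncomputable. On a box of initial states, that limit can reproduce any lower semicomputable function with values in $[0,1]\cup\{\infty\}$, up to a linear term. In particular, it need not be obtainable by Isaacs' method. By Proposition 4.1, the second player is essential.

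The exceptional radii in Proposition 3.1 do occur. Adjoining a motionless position coordinate equal to $l$ turns point capture into capture with radius $l$. This transfers our examples only to a hyperplane, and we do not know whether $V_l$, for a fixed $l>0$, can be as irregular on an open set.

We have not estimated the dimension of the games, and we do not claim that their behavior survives a perturbation of $U$ or $Q$. We also leave open whether it can occur in low dimension, or when both players have only independently bounded acceleration inputs.
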